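# FILLING A CONVEX-SHAPED OBJECT WITH $m$ PARALLELOGRAMS: MINIMAX PROPORTIONS AND RATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Every planar convex set contains an hv-parallelogram that takes up $2/9$ of its area (Huo and Ni (2009)). We ask how much can be filled by $m$ non-overlapping embedded parallelograms. We prove that (1) the worst-case uncovered proportion is $9/(4m)+O(m^{-2})$ for hv-parallelograms and $(1+o(1))/m$ for arbitrary parallelograms, and (2) the largest proportion of a triangle that can be filled is exactly $m/(m+1)$, whatever shapes and orientations are allowed.

We also find rates for a fixed convex set. With arbitrary parallelograms, the uncovered proportion has order $1/m$ if and only if the set is not centrally symmetric. For a symmetric set it is $O(m^{-3/2})$. This order is exact if and only if the surface area measure has a nonzero absolutely continuous part, as it does for an ellipse. With hv-parallelograms the order is $1/m$, apart from an explicit family of parallelograms and hexagons.

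*Key words and phrases:* Central symmetry, convex sets, dyadic intervals, hv-parallelograms, image detection, packing.

## 1. Introduction

Sums of pixel intensities over hv-parallelograms can be computed quickly (Arias-Castro, Donoho and Huo (2005)). Huo and Ni (2009) use these shapes as surrogates for a convex object in a noisy image. They show that some embedded hv-parallelogram has at least $2/9$ of the area of the object, and that this constant is sharp. The surrogate therefore retains a fraction $\sqrt{2/9}$ of the mean of the test statistic.

The sum over several non-overlapping parallelograms is obtained by adding sums that are already available. It is then natural to ask what replaces $2/9$ when $m$ pieces are allowed. One would also like to know how much of the loss comes from the hv-restriction, and how much from using parallelograms at all.

As an illustration, suppose that 99% of the object is to be filled. Our bounds show that 233 hv-parallelograms always suffice, and that 222 sometimes do not. With unrestricted parallelograms, a triangle needs exactly 99. If the uncovered proportion is to be $\varepsilon$, an ellipse needs on the order of $\varepsilon^{-1}$ hv-parallelograms, but only on the order of $\varepsilon^{-2/3}$ unrestricted ones.

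Our findings are of three kinds.

- In the worst case, the hv-restriction multiplies the required number of pieces by $9/4$, asymptotically.
- For triangles we obtain a sharp inequality that holds for every $m$, even when the pieces protrude from the object.
- For a fixed object, the rate depends on its symmetry and on its curvature. The exponent $3/2$ arises because chains of parallelograms that join opposite sides of the object must cross one another.

Section 2 sets up the problem and gives the minimax results. Section 3 treats a fixed object. Section 4 covers earlier work and the consequences for detection, and Section 5 concludes. The theorems are proved in Appendices A–D.

## 2. Formulation and the Minimax Proportions

Section 2.1 fixes the notation. Section 2.2 deals with hv-parallelograms, and Section 2.3 with arbitrary ones.

### 2.1. Notation

Throughout, $\Omega$ is a compact convex subset of the plane with nonempty interior. We write $|A|$ for the area of a planar set, or the length of a one-dimensional set. Sets are *non-overlapping* if their interiors are disjoint.

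**Definition 1.** (hv-parallelogram) A dyadic interval has the form $[\ell2^{-s},(\ell+1)2^{-s}]$, with $\ell,s\in\mathbb Z$. An h-parallelogram has two horizontal sides and a dyadic projection on the $y$-axis. A v-parallelogram has two vertical sides and a dyadic projection on the $x$-axis. An hv-parallelogram is one of either kind.

This is the definition of Huo and Ni (2009), with no limit on the resolution.

**Definition 2.** (uncovered proportion) Let $r_m(\Omega)$ be the infimum of $|\Omega\setminus U|/|\Omega|$ over all unions $U$ of at most $m$ non-overlapping parallelograms contained in $\Omega$. Define $r_m^{\rm hv}(\Omega)$ in the same way with hv-parallelograms. The worst-case values are
$$R_m=\sup_\Omega r_m(\Omega),\qquad R_m^{\rm hv}=\sup_\Omega r_m^{\rm hv}(\Omega).$$

In this notation, the theorem of Huo and Ni reads $R_1^{\rm hv}=7/9$.

### 2.2. The minimax proportion of $m$ embedded hv-parallelograms

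**Theorem 3.** *We have*
$$R_m^{\rm hv}\ge\frac9{4m+9}\quad(m\ge1),\qquad R_m^{\rm hv}\le\frac9{4m-32}\quad(m\ge9).$$
*The upper bound is achieved with h-parallelograms alone.*

Thus, for every $\varepsilon\in(0,1)$, the number of pieces needed to guarantee a proportion $1-\varepsilon$ is $9/(4\varepsilon)+O(1)$. The lower bound comes from thin triangles along the diagonal. The proof is in Appendix A.

### 2.3. Arbitrary parallelograms

**Theorem 4.** *Let $T$ be a triangle, and let $U$ be a union of at most $m$ non-overlapping parallelograms, not necessarily contained in $T$. Then*
$$\sqrt{(m+1)\,|T\setminus U|}+\sqrt{m\,|U\setminus T|}\ \ge\ \sqrt{|T|}.\tag{2.1}$$
*Every pair of values of $|T\setminus U|$ and $|U\setminus T|$ that gives equality is attained. In particular, $r_m(T)=1/(m+1)$.*

Equality is attained by staircases. To prove the inequality (Appendix B), we move a small copy of $T$ around inside $T$. In any position, at most one of the parallelograms can cross all three sides of the copy.

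Triangles are asymptotically the hardest objects, as we show in Appendix C.

**Theorem 5.** *There is an absolute constant $C$ such that, for all $m\ge1$,*
$$\frac1{m+1}\le R_m\le\frac{1+Cm^{-1/5}}m .$$

## 3. Rates for a Fixed Object

Section 3.1 concerns arbitrary parallelograms and Section 3.2 concerns hv-parallelograms. We write $a_m\asymp b_m$ if $a_m/b_m$ stays between two positive constants for large $m$. The constants may depend on $\Omega$.

### 3.1. Symmetry and curvature

Directions are identified with angles modulo $2\pi$. For a set $B$ of directions, let $S_\Omega(B)$ be the length of the part of $\partial\Omega$ that has an outer normal in $B$. This is the *surface area measure*, and it determines $\Omega$ up to translation (Schneider (2014)).

For a polygon, $S_\Omega$ is atomic. It has a nonzero absolutely continuous part whenever $\partial\Omega$ contains a $C^2$ arc that is not a segment.

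**Theorem 6.**

1. *If $\Omega$ is not centrally symmetric, then $r_m(\Omega)\asymp m^{-1}$.*
2. *If $\Omega$ is centrally symmetric and $S_\Omega$ has a nonzero absolutely continuous part, then $r_m(\Omega)\asymp m^{-3/2}$.*
3. *If $\Omega$ is centrally symmetric and $S_\Omega$ is singular, then $r_m(\Omega)=o(m^{-3/2})$.*

### 3.2. The effect of the hv-restriction

With hv-parallelograms, symmetry almost never improves the rate.

**Theorem 7.** *If $\Omega$ is the Minkowski sum of a horizontal segment, a vertical segment and one further segment (one of the three may be a point), then $r_m^{\rm hv}(\Omega)\le4\cdot2^{-\lfloor m/6\rfloor}$. For every other $\Omega$, we have $r_m^{\rm hv}(\Omega)\asymp m^{-1}$.*

The upper bounds in Theorems 6 and 7 are proved in Appendix C, and the lower bounds in Appendix D.

## 4. Related Works and an Application

We review earlier results in Section 4.1 and return to detection in Section 4.2.

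### 4.1. Related works

*One embedded piece.* Besides the constant $2/9$, the closest result is the classical equality $R_1=1/2$, for which triangles are extremal; see Fulton and Stein (1960). We know of no earlier bounds of the kind given in Theorems 3–7 for a general number of parallelograms. Sakai, Nara and Urrutia (2005) study a related problem, in which several polygons of equal area are packed in a convex set.

*Exact tilings.* It is classical that a convex polygon can be tiled by parallelograms if and only if it is centrally symmetric. The obstruction is measured by the invariants of Hadwiger and Glur (1951), which led us to the proof of Theorem 4. Kannan and Soroker (1992) and Kenyon (1993) analyze tilings by following chains of parallelograms through parallel sides. The threads of Appendix D extend these chains across the gaps of a packing.

*Wasted area.* Roth and Vaughan (1978) bound the waste in packings of unit squares by following paths and charging changes of direction to uncovered area; see also Bui (2025). Lemma 11 uses the same principle. In our setting the pieces have arbitrary sizes and shapes, and their number is the only constraint.

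### 4.2. Application to detection

Consider the continuous version of the model of Huo and Ni (2009), in which the image is white noise plus $\mu>0$ times the indicator of $\Omega$. The standardized sum over a region $A$ satisfies
$$X(A)\sim N\big(\mu|A\cap\Omega|/\sqrt{|A|},\,1\big).$$
For a non-overlapping union $U=\bigcup P_i$, we have $\sqrt{|U|}\,X(U)=\sum\sqrt{|P_i|}\,X(P_i)$.

**Corollary 8.**

1. *Every $\Omega$ contains a union $U$ of at most $m$ non-overlapping hv-parallelograms with $EX(U)\ge\big(1-\frac9{8m}-O(m^{-2})\big)EX(\Omega)$, uniformly in $\Omega$. For embedded unions, $9/8$ cannot be decreased.*
2. *If $\Omega$ is a triangle, the maximum of $EX(U)/EX(\Omega)$ over unions of at most $m$ non-overlapping parallelograms, embedded or not, is $2\big(\sqrt{m(m+1)}-m\big)$.*

**Proof.** For $U\subset\Omega$ the ratio of means is $\sqrt{|U|/|\Omega|}$, so the first part follows from Theorem 3.

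For the second, take $|\Omega|=1$, and put $v=|U\cap\Omega|$, $z=|U\setminus\Omega|$ and $u=v+z$. The ratio $v/\sqrt{v+z}$ increases in $v$ and decreases in $z$, so it is maximized where (2.1) is an equality. There $\sqrt z=\sqrt{(m+1)u}-\sqrt m$, and the ratio equals
$$2\sqrt{m(m+1)}-m\big(u^{1/2}+u^{-1/2}\big).$$
This is largest at $u=1$, which is attained. ∎

## 5. Conclusion and Discussion

For a single piece, the hv-restriction lowers the guaranteed proportion from $1/2$ to $2/9$. For many pieces, it raises the worst-case uncovered proportion from about $1/m$ to about $9/(4m)$. For an ellipse it changes the rate.

The pieces are assumed not to overlap, which is what makes their sums additive. The assumption matters, since a triangle is a union of three overlapping parallelograms. Our results concern areas and not pixel counts. Corollary 8 concerns the mean of the statistic, and we have not studied the null distribution of a scan over unions.

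We have not determined the exact values of $R_m$ and $R_m^{\rm hv}$ for $m\ge2$, or the leading constants in Theorems 6 and 7.

## Appendix A: Proof of Theorem 3

### A.1. The upper bound

Let $[a,b]$ be the projection of $\Omega$ on the $y$-axis, and put $D=b-a$. Let $w(y)$ be the length of the horizontal chord at height $y$. This function is continuous and concave.

If $I\subset[a,b]$ is dyadic, take segments of length $\min_Iw$ in the chords at the two ends of $I$. They span an h-parallelogram inside $\Omega$. A family $\mathcal I$ of non-overlapping dyadic intervals in $[a,b]$ therefore leaves uncovered the area
$$\Lambda(w)=\int_a^bw-\sum_{I\in\mathcal I}|I|\min_Iw .$$
The functional $\Lambda$ is subadditive, positively homogeneous, and continuous in the uniform norm.

For $p\in[a,b]$, let $\tau_p$ be the tent function that equals 1 at $p$, is linear on each side of $p$, and vanishes at each endpoint other than $p$. Its integral is $D/2$. The function $w$ is a uniform limit of nonnegative combinations of tents. Hence it suffices to construct a random family of at most $m$ intervals such that
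$$E\Lambda(\tau_p)\le\frac9{4(m-8)}\cdot\frac D2\qquad\text{for all }p.\tag{A.1}$$

*The family.* Choose a power of two $\delta$ and a number $q\in[0,1)$ with
$$(1+q)D=2\delta(m-8).$$
Let $a'$ be the smallest multiple of $2\delta$ with $a'\ge a+\delta$. Let $b'$ be the largest with $b'\le b-\delta$.

If $a'>b'$, then $\delta<D<4\delta$. In this case take all dyadic intervals of length $\delta/2$ in $[a,b]$; there are at most seven.

Otherwise, take all dyadic intervals of length $\delta/2$ in the end zones $[a,a']$ and $[b',b]$. Their total number $k$ is at most 10. The interval $[a',b']$ consists of $N\le D/(2\delta)-k/4$ dyadic blocks of length $2\delta$. Choose a uniformly random set of blocks whose size is $\lfloor qN\rfloor$ or $\lceil qN\rceil$, with mean $qN$. Halve these blocks and keep the others whole. Each block is then halved with probability $q$. Since
$$k+(1+q)N\le m-8+\tfrac34k<m,$$
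the family always has at most $m$ members.

*The loss.* Let $Z$ be the set of endpoints of the members. Let $d^+(y)$ be the distance from $y$ to the first point of $Z\cup\{b\}$ at or above $y$. Define $d^-(y)$ symmetrically, using $Z\cup\{a\}$.

The members contained in an interval $[y_1,y_2]$ cover all of it except a length of at most $d^+(y_1)+d^-(y_2)$. Apply this to the level sets $\{\tau_p\ge t\}=[a+t(p-a),\,b-t(b-p)]$ and integrate over $t\in[0,1]$. We get
$$\Lambda(\tau_p)\le\operatorname*{avg}_{[a,p]}d^++\operatorname*{avg}_{[p,b]}d^-,\tag{A.2}$$
where the average over a single point is the value there.

Put $\kappa=\delta(1-q/2)$, so that $\delta/2<\kappa\le\delta$. We claim that the average of $Ed^+$ over $[a,p]$ is at most $\kappa$ for every $p$. If $a'>b'$, this holds because $d^+\le\delta/2$ everywhere. Otherwise it follows from three observations.

- On both end zones, $d^+\le\delta/2<\kappa$.
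- On $[a,a']$, the average of $d^+$ is at most $\delta/4\le\kappa/2$. Hence $\int_a^{a'}(d^+-\kappa)\le-\delta\kappa/2\le-\kappa^2/2$.
- At distance $s$ from the lower end of a block, $Ed^+$ equals $2\kappa-s$ for $0<s\le\delta$, and $2\delta-s$ for $s>\delta$. The integral of $Ed^+-\kappa$ over the first $s$ units of the block is therefore $\kappa\sigma-\sigma^2/2$, where $\sigma=\min(s,2\delta-s)$. This is at most $\kappa^2/2$, and it is zero for a whole block.

The same claim holds for $d^-$ on $[p,b]$. By (A.2),
$$\frac{E\Lambda(\tau_p)}{D/2}\le\frac{4\kappa}D=\frac{(1+q)(2-q)}{m-8}\le\frac9{4(m-8)},$$
which is (A.1).

### A.2. The lower bound

Let $L$ be a positive integer, and put $w(y)=L-|y|$ on $[-L,L]$.

**Lemma 9.** *If $g\le w$ almost everywhere, and $g$ is a positive combination of the indicators of at most $m$ dyadic intervals in $[-L,L]$, then $\int(w-g)\ge3L-m-2$.*

**Proof.** Merge repeated intervals. No dyadic interval has 0 in its interior, and any two are nested or non-overlapping. Under inclusion, the intervals thus form two trees below the added roots $[-L,0]$ and $[0,L]$. There are at most $m+2$ nodes.

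For a node $J$, let $O_J$ be the part of $J$ not covered by its children, and put $\ell_J=|O_J|$. Then $\sum\ell_J=2L$. Apart from finitely many points, $g$ is constant on $O_J$, while $w$ is linear on $J$ with slope $\pm1$. Since $w-g\ge0$, it follows that $\int_{O_J}(w-g)\ge\ell_J^2/2$. With $\phi(\ell)=(\ell-1)(\ell-2)/2$, we obtain
$$\int(w-g)+m+2\ \ge\ \sum_J\Big(\frac{\ell_J^2}2+1\Big)=3L+\sum_J\phi(\ell_J).$$

We have $\phi\ge-1/8$ everywhere and $\phi\ge3/8$ on $[0,1/2]$. Suppose that $\phi(\ell_J)<0$. Then $1<\ell_J<2$, so $|J|$ is an integer and some child of $J$ has non-integer length. That child has length at most $1/2$, so it contributes at least $3/8$. Different nodes have different children. Hence $\sum\phi(\ell_J)\ge0$. ∎

Consider the triangles
$$\Omega_\epsilon=\{(x,y):|y|\le L,\ 0\le x-y\le\epsilon w(y)\}.$$
The map $(x,y)\mapsto((x-y)/\epsilon,y)$ takes $\Omega_\epsilon$ onto $\Omega_*=\{0\le x\le w(y)\}$, which has area $L^2$. It takes h-parallelograms to h-parallelograms. For a v-parallelogram in $\Omega_\epsilon$, the images of the vertical sides have vertical extent at most $\epsilon L$. Also, the $y$-projection of the image is within Hausdorff distance $\epsilon L$ of a dyadic interval.

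Take nearly optimal packings of $\Omega_\epsilon$, let $\epsilon\to0$, and pass to a subsequence along which the vertices of all the images converge. The limits that have positive area are non-overlapping h-parallelograms in $\Omega_*$. The sum of their horizontal chord lengths is a function $g$ as in Lemma 9. Therefore
$$R_m^{\rm hv}\ge(3L-m-2)/L^2 .$$
Put $M=m+2$, and choose $L$ with $3L=2M+e$, where $e\in\{-1,0,1\}$. The bound becomes
$$\frac{9(M+e)}{4M(M+e)+e^2}\ge\frac9{4M+1}=\frac9{4m+9}.$$
This completes the proof of Theorem 3. ∎

## Appendix B: Proof of Theorem 4

Take $|T|=1$. Both sides of (2.1) are continuous under rotations of $T$, so we may assume that no side of $T$ is parallel to a side of one of the parallelograms.

Fix $t\in(0,1)$. We measure a set of translates of $tT$ by the area of the set of translation vectors. The translates contained in $T$ have measure $(1-t)^2$. For a parallelogram $P$, let $G(P)$ consist of those translates in $T$ whose three sides all meet the interior of $P$.

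**Lemma 10.** *If no side of $P$ is parallel to a side of $T$, then*
$$|G(P)|\ge|P|-\big(\sqrt{|P\setminus T|}+t\big)^2 .$$

**Proof.** After an area-preserving affine map, $P$ is a rectangle with sides parallel to the axes. Place the origin so that the median abscissa and the median ordinate of the three vertices of $T$ are both zero. Then *every side of $T$ meets both coordinate axes*.

The origin lies in $T$. Otherwise, after reflections, we would have $\alpha x_1+\beta x_2>0$ on $T$ for some $\alpha,\beta\ge0$. But two vertices have $x_1\le0$ and two have $x_2\le0$, so one vertex has both.

Write $T=\{x:\langle x,n_j\rangle\le h_j,\ j=1,2,3\}$, with unit normals $n_j=(n_{j1},n_{j2})$ and $h_j\ge0$. Put $\gamma_j=|n_{j1}n_{j2}|/2>0$. The two axes and the $j$th side bound a right triangle of area $h_j^2/(4\gamma_j)$. It lies in the convex hull of the origin and that side. These three convex hulls do not overlap, so
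$$\sum_jh_j^2/\gamma_j\le4.\tag{B.1}$$

Define
$$g_j=\min\Big(h_j,\ \max_{x\in P}\langle x,n_j\rangle\Big),\qquad W_s=\{x:\langle x,n_j\rangle\le g_j-sh_j,\ j=1,2,3\}.$$
Note that $P\cap W_0=P\cap T$.

We claim that $x+tT\in G(P)$ for every interior point $x$ of $P\cap W_t$. The $j$th side of $x+tT$ lies on the line $\langle\cdot,n_j\rangle=\langle x,n_j\rangle+th_j$, and this level is less than $g_j\le h_j$. So $x+tT\subset T$.

If that side missed the interior of $P$, the two would be weakly separated by a line parallel to an axis or to the side itself. The first is impossible, because the side meets both the horizontal and the vertical line through $x$. The second is impossible, because
$$\min_P\langle\cdot,n_j\rangle<\langle x,n_j\rangle+th_j<\max_P\langle\cdot,n_j\rangle .$$
This proves the claim. Thus $|G(P)|\ge|P|-f(t)$, where $f(s)=|P\setminus W_s|$.

The function $f$ is continuous and piecewise quadratic, and $f(0)=|P\setminus T|$. Once $W_s$ has empty interior, $f$ is constant. Before that, $f'(s)=\sum h_j\ell_j$ for all but finitely many $s$, where $\ell_j$ is the length of the intersection of $P$ with the $j$th side of $W_s$.

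On the outer side of this segment, erect the right triangle that has the segment as hypotenuse and legs parallel to the axes. It has area $\gamma_j\ell_j^2$, and it lies in $P$ because $P$ is a rectangle. The three triangles do not overlap $W_s$. They do not overlap each other either, since each lies in the half-strip erected perpendicularly on its own side of $W_s$. Hence $\sum\gamma_j\ell_j^2\le f(s)$.

By (B.1) and the Cauchy–Schwarz inequality, $f'\le2\sqrt f$. It follows that $\sqrt{f(t)}\le\sqrt{f(0)}+t$. ∎

**Proof of Theorem 4.** Let $P_i$ be the parallelograms that make up $U$. The sets $G(P_i)$ are pairwise disjoint. Indeed, the interiors of two of the parallelograms lie in opposite open half-planes of some line. One of these half-planes contains at most one vertex of a given triangle, and so it misses a side of that triangle.

Put $z=|U\setminus T|$. Summing Lemma 10 and using $\sum_i\sqrt{|P_i\setminus T|}\le\sqrt{mz}$ gives
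$$|U|-z-2t\sqrt{mz}-mt^2\le(1-t)^2 .$$
Since $|T\setminus U|=1-|U|+z$, this says that
$$|T\setminus U|\ge2t\big(1-\sqrt{mz}\big)-(m+1)t^2 .$$
If $mz\ge1$, then (2.1) is trivial. Otherwise the choice $t=(1-\sqrt{mz})/(m+1)$ proves it.

For equality, by affine invariance we may take $T=\{x,y\ge0,\ x+y\le1\}$. Let $\alpha,\beta\ge0$ satisfy $(m+1)\alpha+m\beta=1$. Use the rectangles
$$[(i-1)(\alpha+\beta),\,i(\alpha+\beta)]\times[0,\,1-i(\alpha+\beta)+\beta],\qquad i=1,\dots,m .$$
Then $|T\setminus U|=(m+1)\alpha^2/2$ and $|U\setminus T|=m\beta^2/2$. These values run through all the cases of equality. ∎

## Appendix C: Proof of Theorem 5 and of the Upper Bounds in Theorems 6 and 7

We use two published results.

- A convex set of area 1 has an inscribed polygon with at most $j$ vertices and area at least $\frac j{2\pi}\sin\frac{2\pi}j\ge1-7/j^2$, for $j\ge3$ (Sas (1939)).
- A planar Minkowski sum of convex polygons and segments can be dissected into one translate of each two-dimensional summand and a number of parallelograms. There is at most one parallelogram for each pair of edges from different summands. This is a fine mixed subdivision (Betke (1992), Huber and Sturmfels (1995)).

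Theorem 3 implies that $r_k(\Omega)\le r_k^{\rm hv}(\Omega)\le11/(k+1)$ for all $k\ge0$ and all $\Omega$. This already gives every $O(1/m)$ bound in Theorems 6 and 7.

*The construction.* Take $|\Omega|=1$. Let $Q$ be an inscribed polygon with at most $j$ vertices, and put $\varepsilon=|\Omega\setminus Q|$. We show that, for $m>5j^2$,
$$r_m(\Omega)\le\frac{\big(\sigma+\sqrt{11j\varepsilon}\big)^2}{m-5j^2},\tag{C.1}$$
where $\sigma=0$ if $Q$ is centrally symmetric and $\sigma=1$ otherwise.

Let $n_i$ be the outer normals of $Q$. Its vector of side lengths lies in the cone $\{\ell\ge0:\sum\ell_in_i=0\}$, whose extreme rays have two or three nonzero coordinates. By Carathéodory's theorem, $Q$ is a Minkowski sum of at most $j$ segments and triangles. If $Q$ is symmetric, segments suffice. The Brunn–Minkowski inequality shows that the triangles $\Delta$ satisfy $\sum\sqrt{|\Delta|}\le\sigma$.

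Thus $\Omega$ is dissected into at most $\binom{3j}2\le5j^2$ parallelograms, these triangles, and at most $j$ convex caps of total area $\varepsilon$. Give a triangle the weight $\omega=\sqrt{|\Delta|}$, and a cap of area $A$ the weight $\omega=\sqrt{11A}$. The total weight $s$ is at most $\sigma+\sqrt{11j\varepsilon}$. If $s=0$ there is nothing to prove.

With $k$ parallelograms, a piece of weight $\omega$ can be filled up to an area of at most $\omega^2/(k+1)$. Give it $k=\lfloor(m-5j^2)\omega/s\rfloor$. The total uncovered area is then at most $s^2/(m-5j^2)$, which proves (C.1).

**Proof of Theorem 5.** The lower bound follows from Theorem 4. For the upper bound and large $m$, use (C.1) with $j=\lfloor m^{2/5}\rfloor$ and $\varepsilon\le7/j^2$. Enlarging $C$ covers small $m$. ∎

**Upper bounds in Theorem 6(2) and (3).** Let $\Omega=-\Omega$. Let $\varepsilon_j$ be the least area left by an inscribed polygon $Q$ with at most $j$ vertices. Apply (C.1) to the convex hull of $Q\cup(-Q)$, with $j=\lfloor\sqrt{m/40}\rfloor$. This gives
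$$r_m(\Omega)\le44\,j\varepsilon_j/m=O(m^{-3/2}).$$
It remains to show that $\varepsilon_j=o(j^{-2})$ when $S_\Omega$ is singular.

The *turning* of a boundary arc is the angle through which its normal rotates, not counting corners at its ends. An arc of length $s$ and turning $\theta\le1$ lies in the triangle formed by its chord and its end tangents. This triangle has area at most $s^2\theta$. An arc of length $s$ and any turning $\theta$ can be cut greedily into at most $1+s/s_0+\theta/\theta_0$ arcs, each of length at most $s_0$ and turning at most $\theta_0$.

Fix $\epsilon\in(0,1)$. By singularity, some finite union of arcs of directions has Lebesgue measure less than $\epsilon$ and carries all but $\epsilon$ of $S_\Omega$. So $\partial\Omega$ splits into finitely many arcs of two kinds. The first kind has total turning at most $\epsilon$, and the second has total length at most $\epsilon$.

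Cut the first kind with $(s_0,\theta_0)=(1/k,\epsilon/k)$, and the second with $(s_0,\theta_0)=(\epsilon/k,1/k)$. For large $k$, this gives an inscribed polygon with $O(k)$ vertices that leaves area $O(\epsilon/k^2)$. The implied constants do not depend on $\epsilon$. Hence $\varepsilon_j=o(j^{-2})$. ∎

**The exceptional sets in Theorem 7.** Such a set is dissected into at most three parallelograms, each with two horizontal or two vertical sides. An interval of length $D$ contains at most two maximal dyadic intervals of any given length. Those longer than $2^{-k}D$ number at most $2k$, and they leave a length of at most $4\cdot2^{-k}D$. Slice each of the three parallelograms accordingly, with $k=\lfloor m/6\rfloor$. ∎

## Appendix D: Proof of the Lower Bounds in Theorems 6 and 7

In this appendix, constants depend only on $\Omega$, and $m$ is large. Let $U\subset\Omega$ be a union of at most $m$ non-overlapping parallelograms. For an arc $J$ of directions, $J^\eta$ denotes its closed $\eta$-neighborhood.

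### D.1. A circumscribed polygon

Cut $\partial\Omega$ into $O(m)$ arcs, each of length and turning at most $1/m$. Let $Q\supset\Omega$ be bounded by their end tangents and by support lines in $\lceil2\pi m\rceil$ equally spaced directions. Then $Q$ has $O(m)$ sides, and $|Q\setminus\Omega|=O(m^{-2})$.

Let $\theta',\theta''$ be consecutive normals of these lines. The unit tangent vector belonging to a normal between them is a nonnegative combination of the unit tangent vectors belonging to $\theta'$ and $\theta''$. The two coefficients have a sum between 1 and $1/\cos(1/(2m))$. Integrating the coefficients against $S_\Omega$ gives the side lengths of $Q$. Therefore:

(T) *$S_Q$ is obtained from $S_\Omega$ by moving mass through angles of at most $1/m$, and multiplying it by factors between $1$ and $1+O(m^{-2})$.*

A vertical decomposition cuts the closure of $Q\setminus U$ into $O(m)$ trapezoids, and hence into $O(m)$ triangles. These triangles and the parallelograms are the *cells*. They tile $Q$, not necessarily edge to edge.

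### D.2. Threads

We pair boundary points within each cell. In a parallelogram, opposite sides are paired by translation.

In a triangle $ABC$ with longest side $AB$, let $F$ be the foot of the altitude from $C$. Pair each point of $AF$ with the point of $AC$ at the same distance from $A$. Pair $BF$ with part of $BC$ in the same way. The remaining points of $AC$ and $BC$ are *dead*.

A *thread* starts at a point of $\partial Q$ and enters the adjacent cell. It runs straight to the paired point, enters the next cell, and continues in this way. It stops when it returns to $\partial Q$, or when it enters a triangle at a dead point. We discard the countably many threads that meet a vertex of a cell or one of the points $F$. Sets of threads are measured by the length of their sets of starting points.

Call a pair (cell, point of entry) a *state*. The map from one state to the next is injective and preserves length, and no starting state is in its image. So the sets of states reached after $0,1,2,\dots$ steps are disjoint. Their total length is finite, so almost every thread stops. Moreover, each state is used by at most one thread, and at most once.

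The *heading* of a thread is the inner normal of the cell at a point of entry, and the outer normal at a point of exit. It does not change in a parallelogram or between cells. In a triangle it turns by the angle at $A$ or at $B$.

A thread is *$\eta$-straight* if it returns to $\partial Q$ and the sum of its turning angles is less than $\eta$. If such a thread starts at a point with outer normal $\theta$, all its headings lie within $\eta$ of $\theta+\pi$. So does the outer normal of $Q$ at its last point.

**Lemma 11.** *Let $0<\eta\le1$. If the threads that are not $\eta$-straight have measure at least $\lambda$, then*
$$|\Omega\setminus U|\ge c\lambda^2\eta/m-O(m^{-2}),$$
*where $c>0$ is a constant.*

**Proof.** Charge a thread $\min(1,\alpha/\eta)$ for each turn of size $\alpha$, and 1 for stopping at a dead point. Almost every thread that is not $\eta$-straight is charged at least 1 in total.

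In a triangle $\Delta=ABC$ as above, let $\alpha<\pi/2$ be the angle at $A$, and put $b=|AC|$. The states that turn by $\alpha$ at this corner have total length $2b\cos\alpha$. The dead part of $AC$ has length $b(1-\cos\alpha)$. The total charge from these states is at most
$$2b\min(1,\alpha/\eta)+b(1-\cos\alpha)\le3b\sqrt{\alpha/\eta}\le3\sqrt{\pi|\Delta|/\eta}.$$
The last step uses $b^2\alpha\le\frac\pi2b^2\sin\alpha\le\frac\pi2|AB|\,|CF|=\pi|\Delta|$. The same bound holds at $B$.

There are $O(m)$ triangles, so the Cauchy–Schwarz inequality gives $\lambda=O\big(\sqrt{m|Q\setminus U|/\eta}\big)$. Finally, $|Q\setminus U|=|\Omega\setminus U|+O(m^{-2})$. ∎

**Lemma 12.** *Let $J_1,J_2$ be arcs such that $J_1^\eta$, $J_2^\eta$, $J_1^\eta+\pi$ and $J_2^\eta+\pi$ are pairwise disjoint. Two $\eta$-straight threads that start with outer normals in $J_1$ and $J_2$, respectively, visit a common parallelogram. This parallelogram has one side normal in $J_1^\eta$ and another in $J_2^\eta$.*

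**Proof.** The normals at the four ends lie in the four disjoint arcs. So the ends of the two threads alternate around $\partial Q$, and the threads intersect. If they intersect inside a cell, both visit that cell. If they intersect on the boundary of a cell, both pass there between the same two cells.

The common cell is not a triangle. A thread that crosses a triangle enters or leaves through its longest side, and so at some moment has a heading perpendicular to that side. But the headings of our two threads are never equal modulo $\pi$.

The cell is therefore a parallelogram, and the two headings in it are normals of its sides. ∎

### D.3. Completion of the proofs

**Theorem 6(1).** If $\Omega$ is not centrally symmetric, then $S_\Omega$ is not invariant under rotation by $\pi$. So some closed arc $J$ has $S_\Omega(J)>S_\Omega(J+\pi)$. Fix $\eta,\lambda>0$ small enough that
$$S_\Omega(J)-S_\Omega(J^{3\eta}+\pi)\ge2\lambda .$$
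By (T), we have $S_Q(J^\eta)-S_Q(J^{2\eta}+\pi)\ge\lambda$ for large $m$.

An $\eta$-straight thread that starts with a normal in $J^\eta$ ends with a normal in $J^{2\eta}+\pi$. The map from starting points to last points is injective and preserves length. Hence threads of measure at least $\lambda$ are not $\eta$-straight. Lemma 11 shows that $|\Omega\setminus U|$ is at least a constant times $1/m$. ∎

**Theorem 6(2).** There are $\beta>0$ and a set $E$ of directions, of positive Lebesgue measure, such that $S_\Omega$ dominates $\beta$ times Lebesgue measure on $E$. Choose closed arcs $I_1,I_2$ that each meet $E$ in positive measure, with $I_1,I_2,I_1+\pi,I_2+\pi$ pairwise disjoint. Put $\lambda_i=\beta|E\cap I_i|$.

By (T), there are sets $A_1,A_2\subset\partial Q$ with the following properties.

- $A_i$ has length $\lambda_i$, and its normals lie in $I_i^{1/m}$.
- For $\eta\ge1/m$, the part of $A_i$ with normals in any given arc of length $2\eta$ has length at most $\beta(2\eta+2/m)\le4\beta\eta$.

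Take
$$\eta=\frac{\sqrt{\lambda_1\lambda_2}}{32\,\beta\sqrt m}.$$
For large $m$, we have $1/m\le\eta\le1$, and Lemma 12 applies to $J_i=I_i^{1/m}$. Let $A_i'\subset A_i$ be the set of starting points of $\eta$-straight threads.

A parallelogram admits only four headings. So the threads from $A_i'$ that visit a given parallelogram have measure at most $16\beta\eta$. By Lemma 12, every pair of threads in $A_1'\times A_2'$ shares a parallelogram. Therefore
$$|A_1'|\,|A_2'|\le m(16\beta\eta)^2=\lambda_1\lambda_2/4 .$$
It follows that $|A_i'|\le\lambda_i/2$ for some $i$.

Now apply Lemma 11 with $\lambda=\min(\lambda_1,\lambda_2)/2$. It shows that $|\Omega\setminus U|$ is at least a constant times $\eta/m$, which has order $m^{-3/2}$. ∎

**Theorem 7.** If $\Omega$ is not centrally symmetric, use $r_m^{\rm hv}\ge r_m$ and Theorem 6(1). Suppose then that $\Omega$ is symmetric and is not one of the exceptional sets. The support of $S_\Omega$ must contain two directions that are distinct modulo $\pi$ and are neither horizontal nor vertical.

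Choose short arcs $J_1,J_2$ centered at these directions, and a small fixed $\eta$. We can arrange that the hypothesis of Lemma 12 holds, and that $J_1^\eta$ and $J_2^\eta$ contain no horizontal or vertical direction. By (T), there is a fixed $\lambda>0$ with $S_Q(J_1)\ge\lambda$ and $S_Q(J_2)\ge\lambda$ for large $m$.

If $\eta$-straight threads started from both arcs, Lemma 12 would produce a parallelogram with no horizontal or vertical side. When $U$ consists of hv-parallelograms, one of the two arcs therefore starts no $\eta$-straight thread. Lemma 11 then shows that $|\Omega\setminus U|$ is at least a constant times $1/m$. ∎
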